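# The optimal exponent in the log-det triangle inequality for Lorentzian polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Sra proved that the square root of $\log\det\frac{A+B}{2}-\frac12\log\det(AB)$ is a metric on positive definite matrices. We ask how much of this theorem follows from the Alexandrov–Fenchel inequality alone. To this end we replace the determinant by an arbitrary Lorentzian polynomial $f$ of degree $n\ge2$, and call the resulting divergence $J_f$. We prove that a positive power $J_f^r$ satisfies the triangle inequality for every such $f$ exactly when $r\le2^{1-n}$. Although this exponent is exponentially small, the square root $\sqrt{J_f}$ is always within a factor $O(\sqrt{n\log n})$ of a pseudometric, and for some $f$ a factor of order $\sqrt n$ is necessary. We apply the inequalities to volumes of convex bodies and to the Monge–Ampère energy.

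## 1 Introduction

The determinant on positive definite matrices has many relatives, including the volume of a convex body, the self-intersection of an ample class, and the basis generating polynomial of a matroid. All of them satisfy the Alexandrov–Fenchel inequality, and the theory of Lorentzian polynomials [4, 5, 6] treats them together. In particular, all of them are log-concave.

For the determinant, the gap in the log-concavity inequality measures distance. The divergence
$$J(A,B)=\log\det\tfrac{A+B}{2}-\tfrac12\log\det(AB)$$
was studied in [2, 3], and Sra [1] proved that $\sqrt J$ is a metric on the cone $\mathbb P_n$ of positive definite matrices. His proof uses simultaneous diagonalization and eigenvalue inequalities, but the statement mentions only a polynomial and a cone. This raises a question: *which triangle inequality does the Alexandrov–Fenchel inequality imply by itself?*

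**Notation.** Let $\mathcal C$ be a convex cone, without its apex, in a real vector space. Let $V$ be a symmetric $n$-linear form on that space, where $n\ge2$. We write $x[i]$ for $i$ copies of $x$. The polynomial $f(x)=V(x[n])$ is *Lorentzian on $\mathcal C$* if $V>0$ on $\mathcal C^n$ and
$$V(x,y,w)^2\ge V(x,x,w)\,V(y,y,w)\qquad(x,y\in\mathcal C,\ w\in\mathcal C^{n-2}).\tag{1}$$
On the positive orthant these are the nonzero Lorentzian polynomials of Brändén and Huh [4]; see [6; §2]. Define
$$J_f(x,y):=\log f\big(\tfrac{x+y}2\big)-\tfrac12\log f(x)-\tfrac12\log f(y).\tag{2}$$
Throughout, $N:=2^{n-1}$ and $H:=\sum_{j=1}^{n-1}1/j$. For a sequence $g_0,\dots,g_n$ we put $\mathbb E\,g_i:=2^{-n}\sum_i\binom ni g_i$.

**Background.** Sra's theorem has been extended within matrix and operator analysis, notably to the quantum Jensen–Shannon divergence [7, 8, 9]. It also passes directly to hyperbolic polynomials, because their restrictions to three variables are determinants [10]. General Lorentzian polynomials have no such representation.

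The closest work outside matrix analysis comes from pluripotential theory. Boucksom and Jonsson [11] derive a quasi-triangle inequality and Hölder estimates for the Dirichlet functional from an abstract Hodge index property, with constants that depend on the dimension. They note that some unspecified power of a quasi-metric is equivalent to a metric. Their method, repeated use of the Cauchy–Schwarz inequality, goes back to Błocki [12], and we use it too. Two recent preprints [13, 14] show that $n$-th roots of certain other deficits, attached to plurisubharmonic singularities, are metrics. Ratios of coefficients that stay bounded on Lorentzian polynomials are studied in [15, 16]. An exact triangle inequality needs a finer estimate, in which the bound on such a ratio tends to $1$ at the correct rate.

We prove such an estimate and deduce that the optimal exponent for the Lorentzian class is $2^{1-n}$ (Theorem 1). Thus the loss of one square root per degree in the Cauchy–Schwarz iteration cannot be avoided. We then show that Sra's exponent $1/2$ is recovered if one allows a distortion of $4\sqrt{nH}$, and that this bound is optimal up to a factor of order $\sqrt{\log n}$ (Theorem 7).

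## 2 The $\delta_f$ metric

We begin with the answer to our question.

**Theorem 1.** *Let $n\ge2$.*

*(i) If $f$ is Lorentzian of degree $n$ on $\mathcal C$, then $\delta_f:=J_f^{1/N}$ is a pseudometric on $\mathcal C$. Moreover, $\delta_f(x,y)=0$ if and only if $f(x+w)=f(y+w)$ for all $w\in\mathcal C$.*

*(ii) For every $r>1/N$ there is a Lorentzian polynomial $f$ of degree $n$ on the positive orthant of $\mathbb R^3$ for which $J_f^r$ violates the triangle inequality.*

Smaller positive exponents are covered by (i), since $t\mapsto t^a$ is subadditive for $0<a\le1$. The proof of (i) has three steps. We first write $J_f$ as a binomial average of mixed values of $V$. We then compare the mixed values along the three sides of a triangle, term by term. Finally, an entropy inequality lets us average the comparison.

The first lemma is a form of the known fact that a positive matrix with one positive eigenvalue has a conditionally negative definite entrywise logarithm [17].

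**Lemma 2.** *Fix $w\in\mathcal C^{n-2}$. Put $Q=V(\cdot,\cdot,w)$ and $\theta(x,z)=\log\frac{Q(x,z)^2}{Q(x,x)Q(z,z)}$. For $x,y,z\in\mathcal C$, the form $Q$ has exactly one positive eigenvalue on their span, and*
$$\log\frac{Q(x,y)\,Q(z,z)}{Q(x,z)\,Q(y,z)}\le\sqrt{\theta(x,z)\,\theta(y,z)}.\tag{3}$$

*Proof.* Let $o=x+y+z$, and let $u$ lie in the span with $Q(u,o)=0$. For small $t$ we have $o+tu\in\mathcal C$, and (1) for the pair $o,\,o+tu$ gives $Q(u,u)\le0$. This proves the first claim. Hence, within the span, $Q$ is negative semidefinite on the $Q$-orthogonal complement of $z$.

Rescale the three points so that $Q(z,z)=Q(x,z)=Q(y,z)=1$. Then $x-z$ and $y-z$ lie in that complement, so $Q(x,x)=1-s^2$ and $Q(y,y)=1-t^2$ with $s,t\in[0,1)$. By Cauchy–Schwarz, $Q(x,y)-1=Q(x-z,y-z)\le st$. Therefore
$$\log Q(x,y)\le st\le\sqrt{\log(1-s^2)\log(1-t^2)}.\qquad\square$$

Write $\hat x=x/f(x)^{1/n}$, and define
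$$d_i(x,y):=\log V(\hat x[i],\hat y[n-i]),\qquad D(x,y):=\mathbb E\,d_i(x,y),\qquad \sigma(x,y):=\tfrac1{2n}\log\tfrac{f(x)}{f(y)}.$$
Note that $d_0=d_n=0$ and $d_i(x,y)=d_{n-i}(y,x)$, so $D$ is symmetric. By (1), the numbers
$$\kappa_p:=2d_p-d_{p-1}-d_{p+1}\qquad(1\le p\le n-1)$$
are nonnegative. Thus $d_i$ is concave in $i$, and $d_i\ge0$.

**Lemma 3.** *For each pair of points of $\mathcal C$,*
$$J_f=\log\mathbb E\,e^{d_i+(2i-n)\sigma},\tag{4}$$
$$\max\{D,\ n\log\cosh\sigma\}\le J_f\le\max_i d_i+n\log\cosh\sigma,\tag{5}$$
$$\max_i d_i\le\sum_p\tfrac{p(n-p)}n\,\kappa_p\le4D.\tag{6}$$
*If $n\ge3$, then also*
$$d_1+d_{n-1}=\sum_p\kappa_p\le\tfrac83D.\tag{7}$$

*Proof.* Expanding $f(x+y)$ gives (4). Then (5) follows from Jensen's inequality, from $d_i\ge0$, and from $\mathbb E\,e^{(2i-n)\sigma}=\cosh^n\sigma$.

Put $G(i,p)=\min(i,p)-ip/n$. Comparing second differences and end values gives $d_i=\sum_pG(i,p)\kappa_p$. Hence
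$$D=\sum_p\omega_p\kappa_p,\qquad\text{where }\omega_p:=\mathbb E\,G(i,p).\tag{8}$$
Since $G$ is symmetric and equals $i(n-p)/n$ for $i\le p$, we have
$$\frac{i(n-i)\,p(n-p)}{n(n-1)^2}\le G(i,p)\le\frac{p(n-p)}n.$$
As $\mathbb E\,i(n-i)=n(n-1)/4$, this yields (6). Finally, $\omega_p$ is concave in $p$ and $\omega_1=\omega_{n-1}=\frac12-2^{-n}$. So $\omega_p\ge\frac38$ when $n\ge3$, which gives (7). $\square$

The next lemma compares the two directions of relative entropy for a bounded likelihood ratio. Comparisons of this kind are standard; see [18].

**Lemma 4.** *Let $n\ge3$, let $\mathbb E\,Z_i=0$, and put $\Lambda(t)=\log\mathbb E\,e^{tZ_i}$. Then $\Lambda(t)\le t^N\Lambda(1)$ for $t\ge1$.*

*Proof.* Put $\rho_i=e^{tZ_i-\Lambda(t)}$. Since $\mathbb E\,\rho_i=1$, we have $0<\rho_i\le2^n=2N$. Also
$$\Lambda=\mathbb E(\rho_i-1-\log\rho_i),\qquad t\Lambda'-\Lambda=\mathbb E(\rho_i\log\rho_i-\rho_i+1).$$
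Consider $\chi(\rho)=(N-1)(\rho-1-\log\rho)-(\rho\log\rho-\rho+1)$. It satisfies $\chi(1)=\chi'(1)=0$ and $\chi''(\rho)=(N-1-\rho)/\rho^2$. So $\chi$ is nonnegative on $(0,N-1]$ and concave on $[N-1,2N]$. Moreover,
$$\chi(2N)=N(2N-1)-(3N-1)\log(2N)>0,$$
because $\log(2N)\le0.55N$ for $N\ge4$. Thus $\chi\ge0$ on $(0,2N]$. Averaging gives $t\Lambda'\le N\Lambda$, so $t^{-N}\Lambda(t)$ is nonincreasing. $\square$

We now come to the termwise comparison, which is the main step.

**Theorem 5.** *Let $n\ge3$ and $x,y,z\in\mathcal C$. Put $A=D(x,z)^{1/N}$ and $B=D(z,y)^{1/N}$. Then for $0\le i\le n$,*
$$\xi_i:=d_i(x,y)-d_i(x,z)-d_i(z,y)\le(A+B)^N-A^N-B^N.\tag{9}$$

*Proof.* Exchanging $x$ and $y$ replaces $\xi_i$ by $\xi_{n-i}$, so we may assume $A\le B$. Let $\xi=\max_i\xi_i$. It is nonnegative because $\xi_0=\xi_n=0$. Define the triangular array
$$\ell(p,q):=\log V(\hat x[p],\hat y[q],\hat z[n-p-q]).\tag{10}$$
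By (1), each row $p\mapsto\ell(p,q)$ is concave. For $q\le n-1$, denote its first and last slopes by
$$s_q=\ell(1,q)-\ell(0,q),\qquad t_q=\ell(n-q,q)-\ell(n-q-1,q).$$
Then $\alpha_q:=s_q-t_q$ is the sum of the negated second differences of row $q$. For $q\le n-2$, let $a_q$ and $a_q'$ be the first and last of these negated second differences. Put $b_q=\kappa_{q+1}(y,z)$ and $g_q=\kappa_{q+1}(y,x)$.

*Step 1: a recursion.* Apply Lemma 2 with $w=(\hat y[q],\hat z[n-2-q])$. Apply it again with the roles of $x$ and $z$ exchanged. The results are
$$s_{q+1}-s_q\le\sqrt{a_qb_q},\qquad t_q-t_{q+1}\le\sqrt{a_q'g_q}.\tag{11}$$
For $q\le n-3$, row $q$ has at least two second differences, so $a_q+a_q'\le\alpha_q$. Adding the inequalities (11) and using Cauchy–Schwarz, we get
$$\alpha_{q+1}\le\alpha_q+\sqrt{\alpha_q(b_q+g_q)}\qquad(0\le q\le n-3).\tag{12}$$
Let $1\le i\le n-1$. Concavity of rows $n-i$ and $0$ gives
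$$d_i(x,y)-d_i(z,y)\le i\,s_{n-i},\qquad d_i(x,z)\ge i\,s_0-(i-1)\alpha_0.$$
Together with (11) and $a_q\le\alpha_q$, this yields
$$\xi_i\le(i-1)\alpha_0+i\sum_{q=0}^{n-i-1}\sqrt{\alpha_qb_q}.\tag{13}$$
By (7) and the definition of $\xi_1$ and $\xi_{n-1}$,
$$\alpha_0\le\tfrac83A^N,\qquad\sum_qb_q\le\tfrac83B^N,\qquad\sum_qg_q\le\tfrac83(A^N+B^N+\xi).\tag{14}$$

*Step 2: normalization.* Suppose that (9) fails, so that $Y:=A^N+B^N+\xi>(A+B)^N$. From here on we use only (12)–(14). These relations are preserved when $\alpha_q,b_q,g_q,\xi_i,A^N,B^N$ are all divided by $Y$. So assume $Y=1$. Then $A+B<1$ and $A<\frac12$. With $\beta:=1-A>B$ we have
$$\xi>1-A^N-\beta^N\ge0.\tag{15}$$

*Step 3: solving the recursion.* Put $S_q=\frac38(\alpha_0+\dots+\alpha_q)$. By (14), $S_0\le A^N$ and $b_q+g_q\le\frac{16}3$. So (12) gives $S_{q+1}\le2S_q+\sqrt{2S_q}$ for $q\le n-3$. We claim that
$$S_q\le2^qA^{2^{n-1-q}}\qquad(0\le q\le n-2).\tag{16}$$
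This holds for $q=0$. Suppose it holds for some $q\le n-3$, and put $u=A^{2^{n-2-q}}\le\frac14$. Then
$$S_{q+1}\le2^{q+1}u^2+2^{(q+1)/2}u\le2^{q+1}u\big(\tfrac14+\tfrac1{\sqrt2}\big)\le2^{q+1}u,$$
which proves (16).

*Step 4: the contradiction.* By Cauchy–Schwarz, (14) and (16),
$$i\sum_{q=0}^{n-i-1}\sqrt{\alpha_qb_q}\le\tfrac83\,2^{(n-i-1)/2}\cdot iA^{2^{i-1}}\beta^{N/2}\le NA\beta^{N/2}.$$
Here we used $iA^{2^{i-1}}\le iA^i\le A$ and $\frac83\le2^{n/2}$. Hence (13) gives
$$\xi\le\tfrac83(n-2)A^N+NA\beta^{N/2}.$$
On the other hand, the arithmetic–geometric mean inequality gives
$$1-\beta^N=A\Big(1+\sum_{j=1}^{N-1}\beta^j\Big)\ge NA\beta^{N/2}+A(1-\beta^{N/2})\ge NA\beta^{N/2}+A^2.$$
Finally, $A^2\ge2^{N-2}A^N\ge\big(1+\frac83(n-2)\big)A^N$ for $n\ge3$. Therefore $\xi\le1-\beta^N-A^N$, contradicting (15). $\square$

*Proof of Theorem 1(i).* Symmetry is clear, and nonnegativity follows from (5).

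Let $n=2$. By Lemma 2, the quadratic form $f$ has exactly one positive eigenvalue on the span of $x,y,z$. The determinant on symmetric $2\times2$ matrices has signature $(1,2)$, so on that span $f=\det\circ\,T$ for a linear map $T$. The image of the triangle $xyz$ is connected and has positive determinant. After a change of sign it lies in $\mathbb P_2$, and the triangle inequality is [1; Thm. 1].

Let $n\ge3$. Put $J_1=J_f(x,z)$ and
$$Z^1_i=d_i(x,z)-D(x,z)+(2i-n)\sigma(x,z).$$
Define $J_2$ and $Z^2_i$ in the same way for the pair $(z,y)$. Both sequences have mean zero. By (4), $J_1=A^N+\Lambda_1(1)$ and $J_2=B^N+\Lambda_2(1)$, in the notation of Lemma 4 and Theorem 5.

Fix $0<\lambda<1$, and note that $\sigma(x,y)=\sigma(x,z)+\sigma(z,y)$. Applying Theorem 5, then Hölder's inequality, and then Lemma 4 together with the convexity of $t^N$, we obtain
$$\begin{aligned}J_f(x,y)&\le(A+B)^N+\log\mathbb E\,e^{Z^1_i+Z^2_i}\\&\le(A+B)^N+\lambda\Lambda_1\big(\tfrac1\lambda\big)+(1-\lambda)\Lambda_2\big(\tfrac1{1-\lambda}\big)\\&\le\lambda^{1-N}J_1+(1-\lambda)^{1-N}J_2.\end{aligned}$$
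The infimum over $\lambda$ is $(J_1^{1/N}+J_2^{1/N})^N$, which proves the triangle inequality.

If $J_f(x,y)=0$, then $f(x)=f(y)$ by (5), and $J_f(x,w)=J_f(y,w)$ by the triangle inequality. Hence $f(x+w)=f(y+w)$. For the converse, take $w=x$ and $w=y$. $\square$

### 2.1 Optimality of the exponent

Our examples are small perturbations of $(t_1+\dots+t_k)^n$. We use the following case of [4; Thm. 2.25]. A homogeneous polynomial of degree $n$ with all coefficients positive is Lorentzian if the Hessian of each of its partial derivatives of order $n-2$ has at most one positive eigenvalue.

Call a real function $F$ on $\{\nu\in\mathbb Z_{\ge0}^k:|\nu|=n\}$ *admissible* if, whenever $|\gamma|=n-2$, the matrix $M_\gamma=[F(\gamma+e_a+e_b)]_{a,b}$ is positive semidefinite on vectors with zero sum. For a sequence $g_0,\dots,g_n$, put $\Gamma(g)=\frac12(g_0+g_n)-\mathbb E\,g_i$.

**Lemma 6.** *If $F$ is admissible and $\eta>0$ is small, then*
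$$f_\eta(t):=\sum_{|\nu|=n}\frac{n!}{\nu!}\,(1-\eta F(\nu))\,t^\nu$$
*is Lorentzian on $\mathbb R^k_{\ge0}\setminus\{0\}$. As $\eta\to0$, we have $J_{f_\eta}(e_a,e_b)=\eta\,\Gamma(g)+O(\eta^2)$, where $g_i=F(ie_a+(n-i)e_b)$.*

*Proof.* All coefficients are positive for small $\eta$. The Hessian of $\partial^\gamma f_\eta$ is $n!(\mathbf 1\mathbf 1^T-\eta M_\gamma)$, which is negative semidefinite on a hyperplane. So the criterion applies, and (1) extends to the boundary by continuity. The expansion follows from $f_\eta(\frac{e_a+e_b}2)=1-\eta\,\mathbb E\,g_i$. $\square$

For $k=3$ we write $F(p,q)$ for $F(p,q,n-p-q)$, and $x,y,z$ for $e_1,e_2,e_3$. Let $\Delta_1,\Delta_2$ be the forward differences in $p$ and $q$. In the basis $e_1-e_3,\ e_2-e_3$, admissibility says that
$$\begin{pmatrix}\Delta_1^2F&\Delta_1\Delta_2F\\ \Delta_1\Delta_2F&\Delta_2^2F\end{pmatrix}(p,q)\ \text{ is positive semidefinite for }p+q\le n-2.\tag{17}$$

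*Proof of Theorem 1(ii).* Fix $0<\varepsilon<1$. Put $c_q=\varepsilon^{2^{n-1-q}}$ for $q\le n-2$, and put $c_{n-1}=-\varepsilon$ and $c_n=0$. Define
$$F(p,q)=6n^2q^2+c_qp^2.$$
For $p+q\le n-2$ we have $|c_{q+1}|=\sqrt{c_q}\ge c_q$. Consequently
$$\Delta_1^2F=2c_q,\qquad|\Delta_1\Delta_2F|=(2p+1)|c_{q+1}-c_q|\le4n\sqrt{c_q},\qquad\Delta_2^2F\ge8n^2,$$
and (17) holds.

The sequence $g_i=i^2$ has $\Gamma(g)=K:=n(n-1)/4$. By Lemma 6, the limits of $J_{f_\eta}/\eta$ for the pairs $(x,z)$, $(z,y)$ and $(x,y)$ are, respectively,
$$K\varepsilon^N,\qquad 6n^2K,\qquad 6n^2K+n2^{-n}\varepsilon+O(\varepsilon^2).$$
The linear term comes from $c_{n-1}$, and all other $c_q$ are $O(\varepsilon^2)$.

The $r$-th powers of the last two limits differ by a positive amount of order $\varepsilon$. The $r$-th power of the first has order $\varepsilon^{Nr}$. If $Nr>1$, the triangle inequality therefore fails once we take $\varepsilon$, and then $\eta$, small enough. By continuity it also fails at nearby points of the open orthant. $\square$

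## 3 Connections between $\sqrt{J_f}$ and metrics

Theorem 1 might suggest that $\sqrt{J_f}$ can be exponentially far from every metric. In fact the distortion is polynomial in $n$. Define
$$\bar\delta_f(x,y):=\inf\sum_{j=1}^m\sqrt{J_f(x_{j-1},x_j)},$$
where the infimum is over all finite chains $x=x_0,\dots,x_m=y$ in $\mathcal C$. This is the largest pseudometric below $\sqrt{J_f}$.

**Theorem 7.** *Let $n\ge2$. Every Lorentzian $f$ of degree $n$ satisfies*

*(i) $\bar\delta_f\le\sqrt{J_f}\le4\sqrt{nH}\;\bar\delta_f$;*

*(ii) $J_f(x,y)\le18n\max\{J_f(x,z),J_f(z,y)\}$.*

*Conversely, there is an absolute constant $c>0$ such that for every $n\ge2$,*

*(iii) some Lorentzian $f$ of degree $n$ in three variables has points with $J_f(x,y)>cn\,\big(J_f(x,z)+J_f(z,y)\big)$.*

So the order $n$ in (ii) is optimal, and no pseudometric achieves distortion $o(\sqrt n)$ in (i). Iterating (ii) does not prove (i), because the constant would grow with the length of the chain. We use instead a function that is Lipschitz with respect to $\sqrt{J_f}$.

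**Lemma 8.** *For all $x,y,z\in\mathcal C$,*
$$\sqrt{d_1(y,x)}\le\sqrt{d_1(y,z)}+4\sqrt{H\,J_f(x,z)}.$$

*Proof.* We use the array (10), in which $d_1(y,z)=\ell(0,1)$ and $d_1(y,x)=\ell(n-1,1)$. Each row is concave with nonnegative ends, so $\ell\ge0$. Write $\kappa_p=\kappa_p(x,z)$, and put
$$\mu=\max_p\ell(p,0),\qquad\phi_p=\ell(p,1)-\ell(p,0)+\mu.$$
Then $\phi_p\ge\ell(p,1)\ge0$.

For $p\le n-2$, apply Lemma 2 with $w=(\hat x[p],\hat z[n-2-p])$. Here $\theta(x,z)=\kappa_{p+1}$ and $\theta(y,z)=2\ell(p,1)-\ell(p,0)-\ell(p,2)\le2\phi_p$. Thus $\phi_{p+1}\le\phi_p+\sqrt{2\kappa_{p+1}\phi_p}$, and so
$$\sqrt{\phi_{p+1}}\le\sqrt{\phi_p}+\sqrt{\kappa_{p+1}/2}.$$
Summing over $p$ gives
$$\sqrt{d_1(y,x)}\le\sqrt{d_1(y,z)}+\sqrt\mu+\sum_p\sqrt{\kappa_p/2}.$$
By (6), $\sqrt\mu\le2\sqrt{D(x,z)}$. Since $\sum_p\frac n{p(n-p)}=2H$, Cauchy–Schwarz and (6) bound the last sum by $2\sqrt{H\,D(x,z)}$. To finish, use $D\le J_f$ and $H\ge1$. $\square$

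*Proof of Theorem 7.* We will use that $\sqrt{\log\cosh\sigma}$ is a pseudometric. This is the scalar case [1; Thm. 5], applied to the numbers $f(x)^{1/n}$.

(i) The first inequality is immediate. For the second, take a chain from $x$ to $y$ and let $L=\sum_j\sqrt{J_f(x_{j-1},x_j)}$. Since $d_1(x,x)=0$, applying Lemma 8 along the chain gives $d_1(x,y)\le16HL^2$. By concavity, $\max_id_i(x,y)\le16(n-1)HL^2$. The scalar case and (5) give $n\log\cosh\sigma(x,y)\le L^2$. The upper bound in (5) now yields $J_f(x,y)\le16nHL^2$.

(ii) Let $M$ denote the maximum, and put $u=(\hat x+\hat y)/2$. The inequality $d_1(u,z)\ge0$ says that $f(u)^{1/n}\le V(u,\hat z[n-1])$. Hence, by (5) and (6),
$$D(x,y)\le J_f(\hat x,\hat y)=\log f(u)\le n\max\{d_1(x,z),d_1(y,z)\}\le4nM.$$
So $\max_id_i(x,y)\le16nM$ by (6). The scalar case gives $n\log\cosh\sigma(x,y)\le4M$, and (5) completes the proof.

(iii) We construct an admissible $F$ for which the matrices (17) have rank one. Let $\tau_0=u_0=1$, and define positive sequences by
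$$\tau_s=\frac{\tau_{s+1}(\tau_{s+1}+1)}{\tau_{s+1}+2},\qquad u_s=\Big(1+\frac1{\tau_s}\Big)u_{s+1}.$$
The first equation determines $\tau_{s+1}$, since its right side is an increasing bijection of $(0,\infty)$. Substitution gives
$$u_{s+1}-u_{s+2}=\frac{u_{s+2}}{\tau_{s+1}},\qquad\Delta^2u_s=\frac{2u_{s+2}}{\tau_{s+1}^2}.\tag{18}$$
Choose a sequence $v$ with $\Delta^2v_s=2(u_{s+1}-u_{s+2})$, and put
$$F(p,q)=m^2u_s+v_s,\qquad\text{where }m=p-q,\ s=p+q.$$
With $\epsilon_1=1$ and $\epsilon_2=-1$, expansion and (18) give
$$\begin{aligned}\Delta_a\Delta_bF&=m^2\Delta^2u_s-2m(\epsilon_a+\epsilon_b)(u_{s+1}-u_{s+2})+2\epsilon_a\epsilon_bu_{s+2}\\&=2u_{s+2}\Big(\epsilon_a-\frac m{\tau_{s+1}}\Big)\Big(\epsilon_b-\frac m{\tau_{s+1}}\Big).\end{aligned}$$
So (17) holds.

The sequences do not depend on $n$, so all implied constants below are absolute. We have
$$\tau_{s+1}-\tau_s=1-\frac2{\tau_{s+1}+2}\in\big[\tfrac13,1\big].$$
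This gives first $\tau_s\ge1+s/3$, and then $\tau_s=s+O(\log(s+2))$. Hence $\sum_s|\frac1{\tau_s}-\frac1{s+1}|<\infty$, and $u_s\asymp1/(s+1)$. It follows that
$$\Delta_1^2F(p,0)=2u_{p+2}\Big(1-\frac p{\tau_{p+1}}\Big)^2=O\Big(\frac{\log^2(p+2)}{(p+1)^3}\Big).$$
Formula (8), applied to the chord of a sequence $g$ minus $g$, reads $\Gamma(g)=\sum_p\omega_p\Delta^2g_{p-1}$. Since $\omega_p\le p$, we get $\Gamma=O(1)$ on the side $xz$, and by symmetry on the side $zy$. On the side $xy$ we have $g_i=(2i-n)^2u_n+v_n$, so $\Gamma(g)=(n^2-n)u_n\asymp n$. Lemma 6 now proves (iii). $\square$

Sra introduced $\sqrt J$ as a substitute for the Riemannian distance $\delta_R$. On an open cone in finite dimensions, the analogue of $\delta_R$ is the path pseudometric $\delta_{R,f}$ of the semidefinite tensor $-\nabla^2\log f$.

**Corollary 9.** *If $f$ is Lorentzian of degree $n$ on such a cone, then $J_f\le2nH\,\delta_{R,f}^2$.*

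*Proof.* Locally uniformly, $J_f(x,x+u)=-\frac18\nabla^2\log f(x)[u,u]+O(|u|^3)$. Fine subdivisions of a smooth path therefore give $\bar\delta_f\le\delta_{R,f}/\sqrt8$. Now apply Theorem 7(i). $\square$

| Property | Determinant on $\mathbb P_n$ | All Lorentzian $f$ of degree $n$ |
|---|---|---|
| Largest exponent in the triangle inequality | $1/2$ | $2^{1-n}$ (Thm. 1) |
| Best $C$ in $J(x,y)\le C\max\{J(x,z),J(z,y)\}$ | $4$ | $\Theta(n)$ (Thm. 7) |
| Distortion of $\sqrt J$ from a pseudometric | $1$ | $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$ (Thm. 7) |

Table 1: The determinant compared with the worst case among Lorentzian polynomials, for $n\ge2$. The middle column follows from [1]; nearby scalar matrices show that its entries are sharp.

## 4 Application: volumes and energies

Our hypotheses place no bound on the dimension of $\mathcal C$. They therefore cover the cone of support functions of convex bodies in $\mathbb R^n$ with nonempty interior, with $V$ the mixed volume [19].

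**Corollary 10.** *For $n\ge2$, the square root of the Brunn–Minkowski deficit*
$$\log\frac{\operatorname{vol}\big(\frac{K+L}2\big)}{\sqrt{\operatorname{vol}K\,\operatorname{vol}L}}$$
*is within a factor $4\sqrt{nH}$ of a metric on translation classes of such bodies.*

*Proof.* Here (1) is the Alexandrov–Fenchel inequality, so Theorem 7(i) applies. By the equality case of the Brunn–Minkowski inequality, the deficit vanishes exactly on pairs of translates. $\square$

Lemma 6 also transfers our results to energies. Let $(X,\omega)$ be a compact Kähler manifold of dimension $d\ge1$. Let $\mathcal H$ be the set of smooth real functions $\varphi$ with $\omega_\varphi:=\omega+dd^c\varphi\ge0$. The Monge–Ampère energy and its Jensen gap are
$$\mathcal E(\varphi)=\frac1{d+1}\sum_{j=0}^d\int_X\varphi\,\omega_\varphi^j\wedge\omega^{d-j},\qquad J_{\mathcal E}(\varphi,\psi)=\mathcal E\big(\tfrac{\varphi+\psi}2\big)-\tfrac{\mathcal E(\varphi)+\mathcal E(\psi)}2.$$
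Up to normalization, the Dirichlet functional of [11] is $\mathcal E(\varphi)-\mathcal E(\psi)+\int_X(\psi-\varphi)\,\omega_\varphi^d$.

**Corollary 11.** *The function $J_{\mathcal E}^{2^{-d}}$ is a pseudometric on $\mathcal H$. The square roots of $J_{\mathcal E}$ and of the Dirichlet functional are equivalent to a pseudometric on $\mathcal H$, with constants depending only on $d$.*

*Proof.* Put $n=d+1$. By [11; §1.4], $\mathcal E(\varphi)=P(\varphi[n])$ for a symmetric multi-affine function $P$, the normalized energy pairing. Let $\varphi_1,\dots,\varphi_k\in\mathcal H$, let $\sum_ac_a=0$, and put $u=\sum_ac_a\varphi_a$. Then for $\psi_1,\dots,\psi_{d-1}\in\mathcal H$,
$$\sum_{a,b}c_ac_b\,P(\varphi_a,\varphi_b,\psi_1,\dots,\psi_{d-1})=\frac1n\int_Xu\,dd^cu\wedge\omega_{\psi_1}\wedge\dots\wedge\omega_{\psi_{d-1}}\le0.$$
So $F(\nu)=-P(\varphi_1[\nu_1],\dots,\varphi_k[\nu_k])$ is admissible, and $J_{f_\eta}(e_a,e_b)/\eta\to J_{\mathcal E}(\varphi_a,\varphi_b)$. The triangle inequality of Theorem 1 and the chain inequality of Theorem 7(i) are homogeneous in $J_f$, so both pass to the limit.

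It remains to compare the two functionals. The function $h(t)=-\frac{d^2}{dt^2}\mathcal E(\varphi+t(\psi-\varphi))$ is a polynomial of degree less than $d$, nonnegative on $[0,1]$. The functionals equal $\frac12\int_0^1\min(t,1-t)\,h\,dt$ and $\int_0^1(1-t)\,h\,dt$. They are comparable, by equivalence of norms on polynomials of bounded degree. $\square$

On smooth Kähler potentials, the unspecified metrizing power mentioned in [11] can therefore be taken to be $1/2$ in every dimension.

## 5 Conclusions and future work

The Alexandrov–Fenchel inequality implies the log-det triangle inequality with exponent $2^{1-n}$, and with no larger exponent. It also implies that the square root is within a factor $O(\sqrt{n\log n})$ of a pseudometric.

Two questions remain. (i) We have not closed the gap of order $\sqrt{\log n}$ between the upper and lower bounds on this distortion. By Theorem 7(ii), a better lower bound would need more than three points. (ii) Our optimality statements concern the whole Lorentzian class, and a subclass can do better, as determinants do. We do not know the optimal exponent for basis generating polynomials of matroids.
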